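# Quantum Kernelized Bandits with a Perfect Action: Worst-Case Regret Is Bounded Exactly Beyond Eigendecay Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelized bandits with rewards in $[0,1]$, where each round allows one call to the quantum reward oracle of a classically chosen action. Suppose that some action is *perfect*, meaning that its mean reward is one. Over kernels with $\beta$-polynomial eigendecay and uniformly bounded eigenfunctions, we prove that the worst-case expected regret on an RKHS ball is $\Theta(T^{(7-\beta)/(\beta+5)})$ for $1<\beta<7$, $\Theta(\log^{3/4}T)$ for $\beta=7$, and $\Theta(1)$ for $\beta>7$. Classical players incur $\Omega(T^{4/(\beta+3)})$ on the same class. Thus quantum access can turn polynomial regret into bounded regret on an infinite-dimensional class. At fixed confidence, we also give matching bounds for every optimal mean in $[1/2,1]$. For Matérn-$\nu$ kernels on $[0,1]^d$, we determine the corresponding rates up to logarithmic factors, and the transition occurs at $\nu=2d$.

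## 1 INTRODUCTION

Quantum mean estimation needs fewer oracle calls than classical estimation needs samples. Wan et al. [2023] used this to reduce regret in multi-armed and linear bandits. Dai et al. [2023] and Hikima et al. [2024] then treated mean reward functions $\mu$ in a reproducing kernel Hilbert space (RKHS). When the Mercer eigenvalues decay as $i^{-\beta}$, the algorithm QMCKernelUCB of Hikima et al. has regret $\widetilde O(T^{3/(\beta+1)})$. Its optimality was left open.

Our question comes from the experiment in that paper. It uses Bernoulli rewards with $\mu=k(\cdot,x_0)$, so the best action has mean exactly one. The same situation arises whenever the reward is the success of a circuit that can be tuned to work perfectly.

This boundary is special for a quantum player. Distinguishing a mean of $1$ from $1-\Delta$ takes about $1/\Delta$ classical samples, which costs constant regret. It takes about $1/\sqrt\Delta$ quantum calls, which costs regret $\sqrt\Delta$. The quantum costs are summable over dyadic scales, but an RKHS has more directions to explore at each finer scale. We determine which effect wins.

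Table 1: Regret when $\max\mu=1$, at fixed confidence.

| Reference | Kernel | Setting | Regret |
|---|---|---|---|
| Hikima et al. [2024] | eigendecay $\beta>1$ | Quantum | $\widetilde O(T^{3/(\beta+1)})$ |
| Theorem 5.2 | eigendecay $\beta>1$ | Classical | $\Omega(T^{4/(\beta+3)})$ |
| Theorems 5.1, 5.2 | eigendecay $1<\beta<7$ | Quantum | $\Theta(T^{(7-\beta)/(\beta+5)})$ |
| | eigendecay $\beta=7$ | Quantum | $\Theta(\log^{3/4}T)$ |
| | eigendecay $\beta>7$ | Quantum | $\Theta(1)$ |
| Theorem 5.3 | Matérn, $\nu\le 2d$ | Quantum | $\widetilde\Theta(T^{(2d-\nu)/(2d+\nu)})$ |
| | Matérn, $\nu>2d$ | Quantum | $\Theta(1)$ |

The eigendecay rows are worst cases over kernels with bounded eigenfunctions. The lower bounds require the RKHS radius to be at least a fixed constant.

**Contributions.** We construct a kernel for each $\beta>1$, prove a lower bound against all players, including those with quantum memory, and match it up to a constant factor. Both bounds track the optimal loss $\ell_*=1-\max\mu$, so they also cover nearly perfect actions. Complete proofs are in the Appendix.

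**Comparison to Quantum Kernelized Bandits [Hikima et al., 2024].** **(i) Extent of the possible improvement.** With a perfect action, their polynomial bound can be replaced by a constant precisely when $\beta>7$. For the kernel of their experiment ($\nu=3/2$, $d=1$), the optimal exponent is $1/7$, compared with their $3/5$. **(ii) The tradeoff parameter does not suffice.** No choice of their parameter $\eta$ yields our Matérn rates through the estimation guarantee they use (Remark 5.4). **(iii) A lower-bound technique.** We bound the information in a quantum player's record by continuing its state to complex reward parameters (Lemma 5.5).

## 2 PRELIMINARIES OF QUANTUM COMPUTATION

### 2.1 STATES, MEASUREMENTS AND ORACLES

A state is a unit vector $\Psi$ in a finite-dimensional complex Hilbert space. A measurement is a finite family of operators $K_o$ with $\sum_oK_o^\dagger K_o=I$. Outcome $o$ has probability $\|K_o\Psi\|^2$ and leaves the unnormalized state $K_o\Psi$.

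A *reward oracle* for an action $x$ is a unitary $\mathcal O_x$ such that the last qubit of $\mathcal O_x|0\rangle$ is measured as $1$ with probability $\mu(x)$. We write $\ell=1-\mu$. Our lower bounds use the *Bernoulli oracle*
$$\mathcal O_x=I\otimes e^{-\mathrm i\vartheta(\ell(x))Y},\qquad \vartheta(\ell)=\arccos\sqrt\ell,\tag{1}$$
where $Y$ is the Pauli matrix. It has the form required by Hikima et al. [2024, Sec. 3.1].

### 2.2 QUANTUM MONTE CARLO NEAR THE BOUNDARY

The following estimator combines amplitude estimation [Brassard et al., 2002] with the random phase shift used for unbiased estimation by van Apeldoorn et al. [2023]. Cornelissen and Hamoudi [2023] give a closely related estimator. We prove the version we need.

**Lemma 2.1.** *For $0<\sigma\le\min\{v,1\}$, a procedure $\mathrm{Est}(x,v,\sigma)$ makes $O(\sqrt v/\sigma)$ calls to $\mathcal O_x,\mathcal O_x^\dagger$ and returns $\hat y$ with $\mathbb E\hat y=\mu(x)$. If $\ell(x)\le v$, then $\mathbb E(\hat y-\mu(x))^4\le\sigma^4$.*

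## 3 PROBLEM FORMULATION

### 3.1 QUANTUM BANDITS

In round $t$, the player operates on and measures its workspace, selects $x_t\in\mathcal X$ from its classical record, and makes at most one call to $\mathcal O_{x_t}$ or $\mathcal O_{x_t}^\dagger$. It may use private randomness and retain quantum memory. The lower bounds also permit controlled calls. A *classical player* only applies $\mathcal O_{x_t}$ to a fresh $|0\rangle$ and measures it immediately in the computational basis. The regret is
$$R(T)=\sum_{t=1}^T(\ell(x_t)-\ell_*),\qquad \ell_*=\min_x\ell(x).$$

Hikima et al. [2024] formally cap only the total number of calls. We tie each call to the action played, as their algorithm does and as Liu et al. [2026a,b] require.

### 3.2 MEAN REWARD FUNCTION AND RKHS

**Assumption 3.1.** The space $\mathcal X$ is compact and metric. The continuous kernel $k$ has a Mercer expansion $k(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$, where $\{\sqrt{\lambda_i}\psi_i\}$ is an orthonormal basis of the RKHS $\mathcal H_k$. For some $\beta>1$,
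$$\lambda_i\le C_pi^{-\beta},\qquad \|\psi_i\|_\infty\le\overline\psi,\qquad \|\mu\|_{\mathcal H_k}\le S,\qquad \mu(\mathcal X)\subseteq[0,1].$$

These are the polynomial-eigendecay hypotheses of Hikima et al. [2024]. The player knows the expansion and the constants. The symbols $\lesssim$ and $\asymp$ hide factors depending only on $\beta,C_p,\overline\psi,S$, or on the kernel and $S$ in the Matérn case.

## 4 AN ELIMINATION ALGORITHM AND CONFIDENCE INTERVAL

### 4.1 PROPOSED METHOD

We use one auxiliary kernel for each design size $D$. Put
$$h(t)=\max\{t^{-\beta-1},t^{-(\beta+1)/2}\},\qquad \lambda_{D,i}=\frac{h(i/D)}D,\qquad k_D(x,x')=\sum_i\lambda_{D,i}\psi_i(x)\psi_i(x').$$
For $g=\sum_ig_i\psi_i$, let $\|g\|_D^2=\sum_ig_i^2/\lambda_{D,i}$. This norm is nonincreasing in $D$.

The coefficients of $\mu$ satisfy $\sum_i\mu_i^2i^\beta\le B^2:=C_pS^2$. Define
$$b(D)^2:=D^{\beta-1}\|\mu\|_D^2=\sum_i\mu_i^2i^\beta\min\{i/D,(D/i)^{(\beta-1)/2}\}.$$
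The minimum is at most one, and its sum over powers of two is bounded. Hence
$$b(D)\le B,\qquad \sum_{j\ge0}b(2^j)^2\lesssim1.\tag{2}$$

Given a compact active set $A$, choose $z^D=(z_1,\dots,z_D)$ greedily: each point maximizes over $A$ the posterior variance for $k_D$ with unit noise. Define the regression weights
$$w_D(x)=(I+k_D(z^D,z^D))^{-1}k_D(z^D,x).$$
For $D\le N$, let $z$ be the concatenation of $z^D$ and $z^N$, and set
$$M_D=(I+k_D(z,z))^{-1},\qquad Q_D=\mu(z)^\top M_D\,\mu(z).\tag{3}$$

**Algorithm 1.** The input is $\delta\in(0,1)$. Take an odd $r\asymp\log(2/\delta)$ with a sufficiently large constant. Set $A_0=\mathcal X$ and $v_0=1$. In stage $j=0,1,\dots$, take all designs in $A_j$ and do the following.

1. Set $\Delta_j=2^{-j}$ and $\epsilon_j=\Delta_j/(56C_0)$, with $C_0$ from Lemma 4.1. Let $N=N_j\ge4$ be the least power of two with $BN^{(1-\beta)/2}\le\epsilon_j$.
2. For each power of two $D\in[\sqrt N,N]$, obtain two independent estimates $y',y''$ of the vector $\mu(z)$ in (3). Use $\mathrm{Est}(\cdot,v_j,\epsilon_jN^{-1/3}/8)$ for each entry. Let $\widehat Q_D$ be the median of $y'^\top M_Dy''$ over $r$ repetitions.
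3. Let $D_j$ be the least such $D$ with $\widehat Q_D\le2\epsilon_j^2$, or $N$ if there is none.
4. Obtain an estimate $\hat y$ of $\mu(z^{D_j})$ using $\mathrm{Est}(\cdot,v_j,\epsilon_j/\sqrt{D_j})$. Let $\hat\mu(x)$ be the pointwise median of $w_{D_j}(x)^\top\hat y$ over $r$ repetitions.
5. With $\hat\mu^*=\sup_{A_j}\hat\mu$, set
$$A_{j+1}=\{x\in A_j:\hat\mu(x)\ge\hat\mu^*-\Delta_j/4\},\qquad v_{j+1}=(1-\hat\mu^*)_++\Delta_j.$$

The algorithm uses neither $T$ nor $\ell_*$.

### 4.2 CONFIDENCE INTERVAL

**Lemma 4.1.** *There is $C_0=C_0(\beta,\overline\psi)\ge1$ such that, for every nonempty compact $A$, all $D\ge1$, $x\in A$, $y\in\mathbb R^D$ and all $g$ with $\|g\|_D<\infty$,*
$$\|w_D(x)\|_2\le C_0,\qquad |g(x)-w_D(x)^\top y|\le C_0\big(\|g\|_D^2+\|g(z^D)-y\|_2^2\big)^{1/2}.$$

The player does not know $\|\mu\|_D$. The next result replaces it by a quantity that can be estimated.

**Proposition 4.2.** *For $D\le N$, we have $Q_D\le\|\mu\|_D^2$, and for all $x\in A$,*
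$$|\mu(x)-w_D(x)^\top\mu(z^D)|\le C_0\big(2\sqrt{Q_D}+\|\mu\|_N\big).$$

## 5 REGRET ANALYSIS

### 5.1 MAIN RESULTS

For $T\ge2$, define
$$\mathcal R_\beta(T,\ell_*)=\ell_*^{\frac{\beta-1}{2\beta+4}}\,T^{\frac3{\beta+2}}+\begin{cases}T^{\frac{7-\beta}{\beta+5}},&1<\beta<7,\\ \log^{3/4}T,&\beta=7,\\ 1,&\beta>7.\end{cases}$$

**Theorem 5.1** (Upper bounds). *Suppose that Assumption 3.1 holds.*

1. *With probability at least $1-\delta$, Algorithm 1 satisfies $R(T)\lesssim\mathcal R_\beta(T,\ell_*)\log(2/\delta)$ simultaneously for all $T\ge2$.*
2. *If $\ell_*=0$, a restarted version satisfies $\mathbb ER(T)\lesssim\mathcal R_\beta(T,0)$ for all $T\ge2$.*

For the lower bound, give $\mathcal X=\{\pm1\}^{\{2,3,\dots\}}$ the product topology and the uniform measure, and let
$$k^{(\beta)}(x,x')=1+\sum_{i\ge2}i^{-\beta}x_ix_i'.$$
Its Mercer expansion has $\psi_1=1$ and $\psi_i(x)=x_i$, so $C_p=\overline\psi=1$.

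**Theorem 5.2** (Lower bounds). *For every $\beta>1$, there are $c,T_0>0$ such that the following statements hold for $k^{(\beta)}$, Bernoulli oracles and all $T\ge T_0$.*

1. *For every $\ell_*\in[0,1/2]$ and every player, even one that knows $T$ and $\ell_*$, there is $\mu:\mathcal X\to[0,1]$ with $\|\mu\|_{\mathcal H_k}\le2$ and $\max\mu=1-\ell_*$ such that*
$$\mathbb P\big(R(T)\ge c\,\mathcal R_\beta(T,\ell_*)\big)\ge1/2.$$
2. *For $\ell_*=0$ and classical players, the same holds with $T^{4/(\beta+3)}$ in place of $\mathcal R_\beta$.*

The upper and lower bounds therefore match in expectation when $\ell_*=0$. They also match at each fixed $\delta<1/2$, uniformly in $\ell_*\in[0,1/2]$.

**Theorem 5.3** (Matérn kernels). *Let $k$ be a Matérn-$\nu$ kernel on $[0,1]^d$, and consider $[0,1]$-valued $\mu$ with $\|\mu\|_{\mathcal H_k}\le S$. Put*
$$\mathcal M=1+\ell_*^{\frac{\nu}{2\nu+2d}}\,T^{\frac d{\nu+d}}+T^{\frac{2d-\nu}{2d+\nu}}.$$

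1. *There is a player that, with probability at least $1-\delta$, satisfies $R(T)\lesssim\mathcal M\log^2(2T)\log(2/\delta)$ for all $T$. If $\ell_*=0$ and $\nu>2d$, the bound improves to $O(\log(2/\delta))$.*
2. *If $S\ge1+\|1\|_{\mathcal H_k}$ and $\ell_*\le1/2$, every player has $R(T)\gtrsim\mathcal M$ with probability at least $1/2$ on some instance with optimal loss $\ell_*$.*

**Remark 5.4.** Hikima et al. [2024] use only that a quantum Monte Carlo (QMC) call with tolerance $\epsilon$ is $\epsilon$-accurate with high probability. Their algorithm spends at least $1/\epsilon$ rounds on such a call. In the setting of Theorem 5.3(2) with $\ell_*=0$, some estimator meeting this guarantee forces regret $\Omega(T^{d/(\nu+d)})$ for every $\eta$ (Appendix A.7).

### 5.2 SKETCH OF THE PROOF

At accuracy $\Delta$, about $D=\Delta^{-2/(\beta-1)}$ directions matter. Estimating $D$ values to accuracy $\Delta/\sqrt D$ costs regret $D^{3/2}\sqrt{\ell_*+\Delta}$. For $\ell_*=0$ this is $\Delta^{1/2-3/(\beta-1)}$, and the exponent changes sign at $\beta=7$.

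At $\beta=7$, a scale carrying RKHS norm $b$ costs $\sqrt b$. About $\log T$ scales share the budget $\sum b^2\lesssim1$, so the largest total is $\log^{3/4}T$. To attain this rate, the player must learn how the norm is distributed among scales. Step 2 does so at summable cost, because $Q_D$ is cheaper to estimate than $\mu$.

The lower bound rests on the following estimate. The logarithm of its left side is the maximal leakage [Issa et al., 2020] from $u$ to the record.

**Lemma 5.5.** *Let $u\in\{\pm1\}^m$. Suppose that a player depends on $u$ only through $n$ calls of the form*
$$\exp\big(-\mathrm i f_t(x_t^\top u/m)\,G_t\big).$$
*Here $x_t\in\{\pm1\}^m$, the function $f_t$ and the Hermitian operator $G_t$ are determined by the preceding record. Assume that $\|G_t\|\le1$, and that $f_t$ is holomorphic on $\{|z|<8\}$, real for real $z$, and satisfies $|f_t'|\le L$. Then the law $P_u$ of the record $\tau$ satisfies*
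$$\sum_\tau\max_uP_u(\tau)\le2\exp(m/18+10n\kappa),\qquad \kappa=L/\sqrt m,$$
*for each value of the private randomness. If each call instead returns a classical bit with probabilities $\cos^2f_t$ and $\sin^2f_t$, the bound holds with $\kappa=2L^2/m$.*

## 6 LITERATURE OVERVIEW

### 6.1 COMPARISON TO EXISTING QUANTUM LOWER BOUNDS

Liu et al. [2026a] prove that the minimax expected regret with $K$ arms is $\Theta(K\log(1+T/K))$. Bounded expected regret is thus impossible on unrestricted instances, even with two arms. Hu et al. [2026] give lower bounds in terms of a fixed variance bound shared by all arms. In our problem, the variance shrinks as the player improves.

The closest result is the $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ bound of Liu et al. [2026b] for linear bandits. The necessity of the power $3/2$ of the dimension is due to them. Their Fisher information argument requires a prior with a regular density and a bound on the derivative of the oracle with respect to the mean. The constraint $\max\mu=1$ confines the parameter to a null set, and the derivative of (1) diverges at the optimum. Lemma 5.5 allows a discrete prior, and a stopping argument keeps us away from the singularity.

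### 6.2 RELATED WORK

Bounds that improve with the optimal loss are known classically as first-order bounds; see, for example, Neu et al. [2024]. Lumbreras and Tomamichel [2024] obtain polylogarithmic regret for finite-dimensional linear bandits with vanishing noise. Iwazaki and Takeno [2025] treat noiseless and variance-dependent kernel bandits. We know of no earlier result giving the transitions in Table 1.

Elimination with greedy variance designs follows Li and Scarlett [2022], and Liu et al. [2026a] use design-based elimination with quantum estimators. Testing a model more cheaply than fitting it is an idea from Kong and Valiant [2018], applied to bandits by Foster et al. [2019]. The pointwise estimate inside Lemma 5.5 is standard for Fock spaces [Bargmann, 1961]. Our Matérn lower bound combines bump functions, as in Scarlett et al. [2017], with the hybrid argument of Bennett et al. [1997].

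## 7 CONCLUSION

Under Assumption 3.1 and with a perfect action, worst-case quantum regret is bounded exactly when $\beta>7$, while classical regret is polynomial for every $\beta$. Individual kernels can be easier, as the Matérn family shows. We do not claim computational efficiency or optimal dependence on $\delta$. The logarithmic factors for Matérn kernels remain open, including whether regret is bounded at $\nu=2d$.

## APPENDIX

## A PROOFS

### A.1 PROOF OF LEMMA 2.1

Let $|\chi\rangle=\mathcal O_x|0\rangle$, let $\Pi$ project onto last qubit $0$, and write $\ell(x)=\sin^2\varphi$. The Grover operator $U=(2|\chi\rangle\langle\chi|-I)(I-2\Pi)$ costs two calls, also in controlled form. The vector $|\chi\rangle$ lies in the span of its eigenvectors with eigenvalues $e^{\pm2\mathrm i\varphi}$ [Brassard et al., 2002].

Let $(c_p)_{0\le p<5n}$ be the coefficient vector of $(1+z+\dots+z^{n-1})^5$, normalized to unit length. Draw $\xi$ uniformly from $[0,2\pi)$ and prepare $\sum_pc_pe^{-\mathrm ip\xi}|p\rangle|\chi\rangle$. Apply $U^p$ controlled on $p$, and measure the first register in the Fourier basis of $\mathbb Z_{5n}$. For outcome $o$, put $\omega=\xi+2\pi o/(5n)$ modulo $2\pi$. This takes at most $10n$ calls.

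On an eigenvector with phase $\alpha$, the density of $\omega$ is $(2\pi)^{-1}|\sum_pc_pe^{\mathrm ip(\alpha-\omega)}|^2$. Thus $\omega=\pm2\varphi+Z$, where $Z$ is independent of the sign and has density on $[-\pi,\pi]$ proportional to
$$\big(\sin(nz/2)/\sin(z/2)\big)^{10}.$$
This function is even, is at most $\min\{n,\pi/|z|\}^{10}$, and has integral $\gtrsim n^9$. Hence $\mathbb EZ^8\lesssim n^{-8}$, and $\gamma:=\mathbb E\cos Z\ge1/2$ once $n$ exceeds a constant.

Return $\hat y=(1+\gamma^{-1}\cos\omega)/2$. Since $\mu(x)=(1+\cos2\varphi)/2$,
$$\hat y-\mu(x)=\frac{\cos2\varphi\,(\cos Z-\gamma)\mp\sin2\varphi\,\sin Z}{2\gamma}.$$
This has mean zero and $L^4$ norm $O(n^{-2}+\sqrt{\ell(x)}/n)$. Take $n=\lceil C\sqrt v/\sigma\rceil$ with $C$ large. The conditions $\sigma\le v$ and $\sigma\le\sqrt v$ give the stated accuracy and cost. ∎

### A.2 PROOFS OF LEMMA 4.1 AND PROPOSITION 4.2

Let $\phi(x)=(\sqrt{\lambda_{D,i}}\psi_i(x))_i$ and $V_s=I+\sum_{t\le s}\phi(z_t)\phi(z_t)^\top$. The posterior variance $\sigma_s^2(x)=\phi(x)^\top V_s^{-1}\phi(x)$ is nonincreasing in $s$. For $x\in A$, the greedy rule gives
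$$D\log(1+\sigma_D^2(x))\le\sum_{s=1}^D\log(1+\sigma_{s-1}^2(z_s))=\log\det V_D.$$
Apply Hadamard's inequality to finite truncations of $V_D$ and pass to the limit. Since $h$ is decreasing,
$$\log\det V_D\le\sum_i\log\big(1+\overline\psi^2h(i/D)\big)\le D\int_0^\infty\log\big(1+\overline\psi^2h(t)\big)\,dt.$$
The integral is finite because $\beta>1$. Therefore $\sigma_D(x)\le C_0$.

The weights are $w_D(x)_s=\phi(z_s)^\top V_D^{-1}\phi(x)$. The residual $e=\phi(x)-\sum_sw_D(x)_s\phi(z_s)$ equals $V_D^{-1}\phi(x)$, so
$$\|e\|^2+\|w_D(x)\|_2^2=\sigma_D^2(x)\le C_0^2.$$
Moreover,
$$|g(x)-w_D(x)^\top y|\le\|g\|_D\|e\|+\|w_D(x)\|_2\|g(z^D)-y\|_2.$$
Cauchy–Schwarz proves Lemma 4.1.

For the proposition, the ridge regression identity gives
$$Q_D=\min_g\{\|g\|_D^2+\|g(z)-\mu(z)\|_2^2\}\le\|\mu\|_D^2.$$
Let $g$ be the minimizer, and recall that $\|g\|_N\le\|g\|_D$. By Lemma 4.1, both $w_D(x)^\top\mu(z^D)$ and $w_N(x)^\top\mu(z^N)$ are within $C_0\sqrt{Q_D}$ of $g(x)$. The second is also within $C_0\|\mu\|_N$ of $\mu(x)$. The triangle inequality finishes the proof. ∎

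### A.3 PROOF OF THEOREM 5.1

**Correctness.** Fix a maximizer $x^*$. The invariant for stage $j$ is
$$x^*\in A_j,\qquad \sup_{A_j}\ell\le\min\{v_j,\ell_*+\Delta_j\},\qquad \Delta_j\le v_j\le\ell_*+3\Delta_j.\tag{4}$$
It holds for $j=0$. Condition on a history for which it holds at $j$, and omit that index.

Consider one repetition in Step 2. Put $\sigma=\epsilon N^{-1/3}/8$ and $q=\max\{Q_D,\epsilon^2\}$. The entries of $y',y''$ are independent and unbiased, and $0\preceq M_D\preceq I$. Hence $y'^\top M_Dy''$ has mean $Q_D$ and variance at most
$$2\sigma^2\|M_D\mu(z)\|_2^2+\sigma^4\|M_D\|_{\mathrm F}^2\le2\sigma^2Q_D+2N\sigma^4\le q^2N^{-1/3}/16.$$
Its error exceeds $q/2$ with probability at most $N^{-1/3}/4$.

In one repetition of Step 4 with design size $D$, the variable $\|\hat y-\mu(z^D)\|_2^2$ has mean at most $\epsilon^2$ and variance at most $\epsilon^4/D$. It exceeds $4\epsilon^2$ with probability at most $1/(9D)\le N^{-1/3}/4$.

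For each median, a majority of repetitions is bad with probability at most $2^r(N^{-1/3}/4)^{r/2}=N^{-r/6}$. A stage has at most $N$ medians. Since $N_j\ge4$ and $N_j\asymp2^{2j/(\beta-1)}$, our choice of $r$ ensures $\sum_jN_j^{1-r/6}\le\delta$.

Suppose that every majority in the stage is good. Then every $D$ with $Q_D\le\epsilon^2$ passes the test in Step 3, and every $D$ that passes has $Q_D\le4\epsilon^2$. In particular $N$ passes, because $Q_N\le\|\mu\|_N^2\le\epsilon^2$. Proposition 4.2 and Lemma 4.1 give
$$\sup_A|\hat\mu-\mu|\le C_0(4\epsilon+\epsilon+2\epsilon)=\Delta/8.$$
Thus $x^*$ survives, all survivors have gap at most $\Delta/2$, and $|(1-\hat\mu^*)_+-\ell_*|\le\Delta/8$. This proves (4) for $j+1$. From now on we work on the event, of probability at least $1-\delta$, that all majorities are good.

**Regret.** By (4) and Lemma 2.1, the regret $R_j$ of stage $j$ satisfies
$$R_j\lesssim r\big(D_j^{3/2}+N_j^{4/3}\log N_j\big)\sqrt{\ell_*+\Delta_j}\lesssim r\Delta_j^{-a}\sqrt{\ell_*+\Delta_j},\qquad a=\frac3{\beta-1}.\tag{5}$$
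For any $a>0$, define
$$\bar\Delta=\max\big\{(\sqrt{\ell_*}/T)^{1/(1+a)},\,T^{-2/(1+2a)}\big\}\le T^{-1/(1+a)}.$$
Direct substitution gives
$$T\le\bar\Delta^{-1-a}\sqrt{\ell_*+\bar\Delta}\le2T,\qquad T\bar\Delta=\max\big\{\ell_*^{\frac1{2+2a}}T^{\frac a{1+a}},\,T^{\frac{2a-1}{2a+1}}\big\}.\tag{6}$$

Let $J\lesssim\log T$ be the least index with $\Delta_J\le\bar\Delta$. By (4),
$$R(T)\le\sum_{j<J}R_j+T\bar\Delta.$$
If $a\ne1/2$, summing the geometric series in (5) and using (6) gives $R(T)\lesssim r(1+T\bar\Delta)$. This is the claim for $\beta\ne7$.

**The critical case.** Let $\beta=7$, so $N_j\asymp\Delta_j^{-1/3}$. Use $\sqrt{\ell_*+\Delta_j}\le\sqrt{\ell_*}+\sqrt{\Delta_j}$ in (5). The terms containing $\sqrt{\ell_*}$ still sum to $O(rT\bar\Delta)$. The terms $N_j^{4/3}\log N_j\sqrt{\Delta_j}\lesssim(j+1)\Delta_j^{1/18}$ are summable. So are the terms $D_j^{3/2}\sqrt{\Delta_j}$ for which $D_j<2\sqrt{N_j}$.

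In every other stage, $D=D_j/2$ was tested and rejected. Therefore
$$\epsilon_j<\sqrt{Q_D}\le b(D)D^{-3}.$$
For a fixed $D$, the sum of $D_j^{3/2}\sqrt{\Delta_j}$ over these stages is bounded by a geometric series and is $O(\sqrt{b(D)})$. Only $O(J+1)$ powers of two occur. By Hölder's inequality and (2),
$$\sum_D\sqrt{b(D)}\lesssim(J+1)^{3/4}\Big(\sum_Db(D)^2\Big)^{1/4}\lesssim\log^{3/4}T.$$
This proves part 1.

**Expected regret.** Let $\ell_*=0$. In run $p=0,1,\dots$, start a fresh copy of Algorithm 1 with $\delta=1/8$. After each of its rounds, spend one more round drawing a classical sample of the same action on separate qubits. Abort run $p$ at its $2^p$-th zero sample. The probability of a zero equals the action's gap, so $\mathbb ER(2T)$ is twice the expected number of zeros in $2T$ rounds.

Let $\bar R\ge1$ be the bound from part 1 at horizon $T$. Consider $T$ steps of a copy that is never aborted. The expected number of zeros drawn while its cumulative regret is at most $\bar R$ is at most $\bar R$. By Markov's inequality and part 1, it draws fewer than $8\bar R$ zeros with probability at least $3/4$.

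Let $p_0$ be least with $2^{p_0}\ge8\bar R$. Run $p_0+i$ starts within the horizon with probability at most $4^{-i}$. The expected number of zeros is therefore at most $2^{p_0}+\sum_{i\ge0}2^{p_0+i}4^{-i}\le48\bar R$. ∎

### A.4 PROOF OF LEMMA 5.5

Fix the private randomness, and refine the record so that each measurement outcome has a single operator. Refinement can only increase the sum to be bounded.

Replace $u$ by a complex vector $\theta$ in $\Omega=\{\theta\in\mathbb C^m:\|\theta\|<8\sqrt m\}$. The unnormalized final state $\Psi_\tau(\theta)$ is holomorphic on $\Omega$, and $P_u(\tau)=\|\Psi_\tau(u)\|^2$.

**Step 1: growth at complex parameters.** Put $y=\operatorname{Im}\theta$ and $e_t=x_t/\sqrt m$. Since $f_t$ is real on the real axis,
$$|\operatorname{Im}f_t(x_t^\top\theta/m)|\le L|e_t^\top y|/\sqrt m.$$
A quantum call multiplies the squared norm by at most
$$e^{2|\operatorname{Im}f_t|}\le\exp\big(\kappa(1+(e_t^\top y)^2)\big).$$
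A classical call creates two branches, with total factor
$$|\cos f_t|^2+|\sin f_t|^2=\cosh(2\operatorname{Im}f_t)\le e^{2(\operatorname{Im}f_t)^2}.$$
This obeys the same bound with $\kappa=2L^2/m$.

Measurements preserve the sum of squared norms. Set $\Gamma_\tau=\kappa\sum_te_te_t^\top$, so that $\operatorname{Tr}\Gamma_\tau=n\kappa$. Induction over the rounds yields
$$\sum_\tau\|\Psi_\tau(\theta)\|^2e^{-y^\top\Gamma_\tau y}\le e^{n\kappa}.$$
Let $\alpha=1/18$, and define
$$I_\tau=\int_\Omega\|\Psi_\tau(\theta)\|^2e^{-\alpha\|\theta\|^2-y^\top\Gamma_\tau y}\,d\theta.$$
Integrating the preceding inequality gives
$$\sum_\tau I_\tau\le e^{n\kappa}(\pi/\alpha)^m.\tag{7}$$

**Step 2: a pointwise bound.** Fix $\tau$ and $u$, and write $\theta=u+\zeta$. Define
$$H=\alpha I+\tfrac12\Gamma_\tau,\qquad F(\zeta)=\Psi_\tau(u+\zeta)\exp\big(-\alpha u^\top\zeta+\tfrac14\zeta^\top\Gamma_\tau\zeta\big).$$
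We have $y^\top\Gamma_\tau y=\frac12\zeta^\dagger\Gamma_\tau\zeta-\frac12\operatorname{Re}(\zeta^\top\Gamma_\tau\zeta)$. The integrand of $I_\tau$ is therefore
$$e^{-\alpha m}\|F(\zeta)\|^2e^{-\zeta^\dagger H\zeta}.$$

Restrict the integral to $\|\zeta\|\le6\sqrt m$, which keeps $\theta$ in $\Omega$. This ball and the Gaussian weight are invariant under $\zeta\mapsto e^{\mathrm is}\zeta$. Since $F$ is holomorphic, the average of $\|F(e^{\mathrm is}\zeta)\|^2$ over $s$ is at least $\|F(0)\|^2=P_u(\tau)$.

The Gaussian weight has total mass $\pi^m/\det H$. After normalization, $\mathbb E\|\zeta\|^2=\operatorname{Tr}H^{-1}\le18m$, so the ball carries at least half of the mass. Also $\det H\le\alpha^me^{9n\kappa}$. Consequently,
$$I_\tau\ge\tfrac12e^{-m/18-9n\kappa}(\pi/\alpha)^mP_u(\tau).$$
Maximize over $u$, sum over $\tau$, and apply (7). ∎

### A.5 THE TIME NEEDED TO FIND A GOOD ACTION

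**Proposition A.1.** *Let $\mathcal I$ be a set of $D=32m$ coordinates, let $u$ be uniform on $\{\pm1\}^{\mathcal I}$, and put $\rho(x)=D^{-1}\sum_{i\in\mathcal I}u_ix_i$. Use Bernoulli oracles with*
$$\ell(x)=g(x)+\Delta(1-\rho(x)),$$
*where $\Delta>0$ and $g$ is a fixed function with $0\le\ell_*\le g\le3/4-2\Delta$. If*
$$n\le\frac{m^{3/2}\sqrt{\ell_*+\Delta}}{100\Delta},$$
*then every player satisfies*
$$\mathbb P\big(\exists t\le n:\rho(x_t)\ge1/2\big)\le64ne^{-m/20}.$$
*For classical players, it suffices that $n\le m^2(\ell_*+\Delta)/(20\Delta^2)$.*

*Proof.* Split $\mathcal I$ into $32$ blocks of size $m$. Let $\rho_p(x)$ be the average of $u_ix_i$ over block $p$, and put $\rho_{-p}=\rho-\rho_p/32$.

At the first round $t$ with $\rho(x_t)\ge1/2$, some block has $\rho_p(x_t)\ge1/2$. Every earlier round $s$ has $\rho_{-p}(x_s)<17/32$.

Fix $p$ and condition on $u$ outside block $p$. Modify the interaction by using rotation angle zero whenever $\rho_{-p}(x_s)\ge17/32$. This rule does not involve the unknown block. It leaves unchanged the law of the record up to the selection of the first action with $\rho\ge1/2$. It therefore suffices to bound by $2ne^{-m/20}$ the probability that the modified interaction has $\rho_p(x_t)\ge1/2$ for some $t\le n$.

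Each call has the form in Lemma 5.5, with $G_t$ equal to $\pm Y$, a controlled version of it, or zero. Either $f_t=0$, or
$$f_t(z)=\vartheta\big(g(x_t)+\Delta(1-\rho_{-p}(x_t))-\Delta z/32\big).$$
For $|z|<8$, the argument of $\vartheta$ has real part between $\ell_*+7\Delta/32\ge(\ell_*+\Delta)/5$ and $7/8$. The function $\vartheta$ is holomorphic on $0<\operatorname{Re}\ell<1$, with $|\vartheta'(\ell)|=\frac12|\ell(1-\ell)|^{-1/2}$. Hence
$$|f_t'|\le\frac\Delta{64}\sqrt{\frac{40}{\ell_*+\Delta}}\le L:=\frac{\Delta}{10\sqrt{\ell_*+\Delta}}.$$
In both the quantum and the classical case, the hypothesis on $n$ gives $n\kappa\le m/1000$.

A record fixes $x_1,\dots,x_n$. By Hoeffding's inequality, at most a fraction $ne^{-m/8}$ of the sign vectors on block $p$ have correlation at least $1/2$ with one of these actions. By Lemma 5.5, the required probability is at most
$$ne^{-m/8}\sum_\tau\max_uP_u(\tau)\le2ne^{-m/8+m/18+m/100}\le2ne^{-m/20}.\qquad∎$$

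### A.6 PROOF OF THEOREM 5.2

For $\mathcal I=\{D+1,\dots,2D\}$, the function $\rho$ has maximum one and satisfies
$$\|\Delta\rho\|_{\mathcal H_k}^2\le2^\beta\Delta^2D^{\beta-1}.\tag{8}$$
Below, $c_1>0$ is sufficiently small in terms of $\beta$. The constant term of $\mu$ contributes at most one to its squared norm. Each probability bound holds for random signs, and hence for some fixed signs.

**One scale.** Use (6) with $a=3/(\beta-1)$, and take
$$m=\lceil\bar\Delta^{-2/(\beta-1)}\rceil,\qquad \Delta=c_1\bar\Delta,\qquad \ell=\ell_*+\Delta(1-\rho).$$
Then $\min\ell=\ell_*$, and (8) gives $\|\mu\|_{\mathcal H_k}\le2$. By (6),
$$\frac{m^{3/2}\sqrt{\ell_*+\Delta}}{100\Delta}\ge\frac T{100\sqrt{c_1}}\ge T.$$
Also $m\ge T^{2/(\beta+2)}$, so $64Te^{-m/20}\to0$ uniformly in $\ell_*$. Proposition A.1 gives $R(T)\ge c_1T\bar\Delta/2$ with probability at least $1/2$ for large $T$.

**A constant bound.** Take $m=1$ and $\Delta=c_1$. The first action is independent of $u$, so its gap exceeds $c_1/2$ with probability at least $1-e^{-4}$. Together with (6), these two constructions prove part 1 for $\beta\ne7$.

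**Many scales.** Let $\beta=7$ and $J=\lfloor\frac17\log_2T\rfloor$. For $J<j\le2J$, let $\rho^{(j)}$ use independent signs on $\{2^j+1,\dots,2^{j+1}\}$. Put
$$\Delta^{(j)}=c_1J^{-1/2}8^{-j},\qquad \ell=\ell_*+\sum_j\Delta^{(j)}(1-\rho^{(j)}).$$
The coordinate sets are disjoint. Thus $\min\ell=\ell_*$, and (8) gives $\|\mu\|_{\mathcal H_k}^2\le1+2^7c_1^2\le4$. Define
$$n_j=\left\lfloor\frac{(2^{j-5})^{3/2}}{100\sqrt{\Delta^{(j)}}}\right\rfloor\asymp J^{1/4}8^j.$$
For large $T$, we have $n_{2J}\le T$, and the intervals $(n_j/2,n_j]$ are disjoint.

Apply Proposition A.1 to each $j$, conditioning on the other scales and absorbing them into $g$. Except with probability $64JT\exp(-2^{J-5}/20)=o(1)$, every round $t\le n_j$ has gap at least $\Delta^{(j)}/2$, for every $j$. Therefore
$$R(T)\ge\sum_{J<j\le2J}\frac{n_j\Delta^{(j)}}4\asymp J^{3/4}.$$
The larger of this bound and the one-scale bound is $\gtrsim\mathcal R_7(T,\ell_*)$. This completes part 1.

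**Classical players.** Use one scale with $\ell_*=0$, $m=\lceil T^{2/(\beta+3)}\rceil$ and $\Delta=c_1T^{-(\beta-1)/(\beta+3)}$. The norm is at most two by (8), and $T\le m^2/(20\Delta)$. Proposition A.1 gives $R(T)\ge T\Delta/2\asymp T^{4/(\beta+3)}$ with probability $1-o(1)$. ∎

### A.7 PROOFS OF THEOREM 5.3 AND REMARK 5.4

The Matérn RKHS consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [Wendland, 2004, Ch. 10]. We use two standard consequences for cubes of side $s\le1$.

- On each such cube, $\mu$ is within $O(s^\nu)$ of a polynomial of degree at most $\lfloor\nu\rfloor$. This follows from the embedding into $B^\nu_{\infty,\infty}$ and Whitney's inequality.
- A fixed smooth bump, rescaled to the cube, has RKHS norm $O(s^{-\nu})$.

Throughout, we use (6) with $a=d/\nu$.

**Upper bound.** Keep $\Delta_j=2^{-j}$ and Step 5 of Algorithm 1, and construct $\hat\mu$ as follows. Partition $[0,1]^d$ into $O(\Delta_j^{-a})$ cells of side at most $c_1\Delta_j^{1/\nu}$. Let $q$ be the dimension of the space of polynomials above.

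For each cell meeting $A_j$, take a basis of the restrictions of these polynomials to the intersection. Choose at most $q$ points of the intersection whose evaluation determinant is, in absolute value, at least half its supremum. By Cramer's rule, the Lagrange functions are bounded by two on the intersection.

Estimate each selected value by the median of $O(j+\log(2/\delta))$ runs of $\mathrm{Est}(\cdot,v_j,\Delta_j/(128q))$. Given (4), all errors are at most $\Delta_j/(32q)$, except with probability $\delta2^{-j-1}$. The resulting interpolant has error at most
$$(1+2q)\,O(c_1^\nu\Delta_j)+\Delta_j/16\le\Delta_j/8$$
on $A_j$ when $c_1$ is small. Thus (4) persists, and
$$R_j\lesssim(j+\log(2/\delta))\,\Delta_j^{-a}\sqrt{\ell_*+\Delta_j}.$$
Summing as in A.3 proves the general bound. If $\ell_*=0$ and $a<1/2$, the entire series converges to $O(\log(2/\delta))$.

**Lower bound.** Partition the domain into $N=(16\lceil\bar\Delta^{-1/\nu}\rceil)^d$ cells. Let $\chi_i$ be a rescaled smooth bump supported inside cell $i$, with values in $[0,1]$ and maximum one. Put
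$$\Delta=c_1\bar\Delta,\qquad \mu_0=1-\ell_*-\Delta,\qquad \mu_i=\mu_0+\Delta\chi_i.$$
For small $c_1$, each $\mu_i$ with $i\ge1$ has norm at most $S$ and optimal loss $\ell_*$. By (6), we also have $T\le N\sqrt{\ell_*+\Delta}/(128\Delta)$.

Let $E_i$ be the event that cell $i$ is played more than $8T/N$ times. Under $\mu_0$, Markov's inequality gives an index $i$ with $\mathbb P_0(E_i)\le1/8$. This event is decided after at most $8T/N$ calls in cell $i$. The oracles for $\mu_0$ and $\mu_i$ agree outside that cell. Inside it, they differ in operator norm by at most
$$\vartheta(\ell_*)-\vartheta(\ell_*+\Delta)\le2\Delta/\sqrt{\ell_*+\Delta}.$$
Replace the oracle at successive visits to the cell, one visit at a time. Each replacement changes the probability of $E_i$ by at most this amount. Hence
$$\mathbb P_i(E_i)\le\frac18+\frac{16T\Delta}{N\sqrt{\ell_*+\Delta}}\le\frac14.$$
Since $N\ge16$, outside $E_i$ the regret is at least $T\Delta/2\asymp T\bar\Delta$. Applying the same argument to the first round alone supplies the constant term of $\mathcal M$. ∎

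**Proof of Remark 5.4.** Use the same bumps with $\ell_*=0$, $N\asymp T^{d/(\nu+d)}$ and $\Delta=c_1T^{-\nu/(\nu+d)}$, chosen so that $N\ge16$ and $T\Delta\le N/4$. Let the estimator return $1-\Delta$ when its tolerance exceeds $\Delta$, and the exact mean otherwise. It satisfies the accuracy guarantee on every $\mu_i$.

Under $\mu_0$, at most $T\Delta\le N/4$ calls with tolerance at most $\Delta$ are completed. At most one cell is played more than $T/2$ times. Choose a cell $i$ of neither kind. The run under $\mu_i$ is then identical to the run under $\mu_0$, and its regret is at least $T\Delta/2\asymp T^{d/(\nu+d)}$. ∎
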